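\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Sharpness-Aware Minimization with a Polyak-type Step Size:\\
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) moves along a gradient computed at a
perturbed point. Oikonomou and Loizou recently equipped its unnormalized form
with a Polyak-type step size. On smooth finite sums they obtained a linear rate
in the strongly convex case and an $\mathcal O(1/T)$ rate in the convex case,
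both up to a neighborhood that vanishes under interpolation. Their proof
compares the perturbed and unperturbed gradients, bounds a Polyak quotient from
below, and estimates capped and uncapped steps separately. We give a proof that
needs none of these steps. It averages two instances of the elementary bound
$\|\nabla\phi\|^2\le 2L\phi$, with the ratio of the step size to its cap as the
weight. The assumptions are unchanged, and the rate constant improves from
$(1-L\rho)^2\min\{1/(2L),\gamma_b\}$ to $(1-L^2\rho^2)\min\{1/L,\gamma_b\}$.
The same computation covers the deterministic method and normalized SAM.
\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization \citep{foret} aims to improve generalization by
favoring parameters around which the training loss stays small. As with other
gradient methods, its performance depends on the learning rate. \citet{OL}
addressed this with a Polyak-type scheduler and proved convergence rates for
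it. This paper gives a simpler proof of those rates.

The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where every $f_i$ is convex, bounded below and $L_i$-smooth. We write
$L=\max_i L_i$, and assume that $f$ has a minimizer $x^*$, with value $f^*$.
For a mini-batch $S\subseteq[n]$ of size $\tau$, let
$f_S=\frac1\tau\sum_{i\in S}f_i$, and let $\ell_S^*$ be a lower bound for
$f_S$. The mini-batches $S_t$ are independent, identically distributed and
unbiased, that is, $\E f_{S_t}=f$. Unnormalized SAM \citep{AF} with radii
$\rho_t\ge0$ is the iteration
\begin{equation}\label{eq:usam}
e^t=x^t+\rho_t\nabla f_{S_t}(x^t),\qquad
x^{t+1}=x^t-\gamma_t\nabla f_{S_t}(e^t).\tag{USAM}
\end{equation}
The scheduler of \citet{OL}, with cap $\gamma_b>0$, is
\begin{equation}\label{eq:step}
\gamma_t=\min\left\{
\frac{f_{S_t}(e^t)-\ell^*_{S_t}
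-\rho_t\langle\nabla f_{S_t}(e^t),\nabla f_{S_t}(x^t)\rangle}
{\|\nabla f_{S_t}(e^t)\|^2},\ \gamma_b\right\}.
\end{equation}
If the denominator vanishes, we set $\gamma_t=\gamma_b$ and $x^{t+1}=x^t$. The
\emph{deterministic setting} is the case $n=1$, $\ell^*_{S_t}=f^*$,
$\gamma_b=\infty$. There $L$ is the smoothness constant of $f$ itself.

\paragraph{On convergence proofs for Polyak-type methods.}
For $\rho_t=0$, rule \eqref{eq:step} is the step size SPS$_{\max}$ of
\citet{loizou}, in the lower-bound form of \citet{orvieto}. Its usual analysis
rests on the estimate $\gamma_t\ge\min\{1/(2L),\gamma_b\}$. \citet{OL} carry
this strategy over to $\rho_t>0$. Writing $A_t$ for the numerator in
\eqref{eq:step}, they
\begin{enumerate}
\item[(i)] bound $A_t$ from below by a multiple of the sampled gap
$f_{S_t}(x^t)-\ell^*_{S_t}$;
\item[(ii)] compare $\|\nabla f_{S_t}(e^t)\|$ with $\|\nabla f_{S_t}(x^t)\|$,
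and so bound the denominator by a multiple of the same gap;
\item[(iii)] deduce a lower bound on the quotient
$A_t^2/\|\nabla f_{S_t}(e^t)\|^2$;
\item[(iv)] prove one descent estimate for uncapped steps and another for
capped steps, and merge the two.
\end{enumerate}
We know of no other proof of their theorem. Table~\ref{tab:summary} compares it
with ours.

\begin{table}[t]
\centering\small
\caption{The two analyses of \ref{eq:usam} with step size \eqref{eq:step}. The
rate constant multiplies the gap in the one-step decrease of $\|x^t-x^*\|^2$,
so larger is better.}
\label{tab:summary}
\medskip
\begin{tabular}{llccc}
\toprule
 & & Gradient & Quotient & Separate\\
Work & Rate constant & comparison & bound & cap estimate\\
\midrule
\multicolumn{5}{l}{\emph{Deterministic setting}}\\
\citet{OL} & $(1-L\rho)^2/(2L)$ & yes & yes & --\\
This paper & $(1-L^2\rho^2)/L$ & no & no & --\\
\midrule
\multicolumn{5}{l}{\emph{Stochastic setting}}\\
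\citet{OL} & $(1-L\rho)^2\min\{\frac1{2L},\gamma_b\}$ & yes & yes & yes\\
This paper & $(1-L^2\rho^2)\min\{\frac1L,\gamma_b\}$ & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}

\paragraph{A simpler proof.}
We keep step (i), which takes one line and shows that $\gamma_t\ge0$. Steps
(ii)--(iv) are replaced by a single weighted average. We never show that the
step size stays away from zero, and the form of the perturbation is used only
in step (i). Besides convexity, the only tool is the descent lemma.

\paragraph{Deterministic and stochastic guarantees.}
One descent inequality yields the main stochastic results of
\citet[Theorems 3.5 and 3.8]{OL} and their deterministic results (Theorems 3.1,
3.2 and 3.4). It covers the same radii and caps, and gives better constants.

\paragraph{Normalized SAM.}
Changing step (i) gives rates for the normalized version of the scheduler,
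which \citet{OL} propose and test without a convergence theorem.

\section{The Polyak Scheduler and the Tangent Plane}\label{sec:scheduler}

\subsection{Polyak Step Sizes: Background}

The step of \citet{polyak} follows the negative gradient until the tangent
plane of the objective reaches a target value. Rule \eqref{eq:step} does the
same, up to the cap, with the tangent plane taken at $e^t$. Indeed, define the
shifted loss and its tangent plane by
\[
h_t=f_{S_t}-\ell^*_{S_t},\qquad
m_t(y)=h_t(e^t)+\langle\nabla h_t(e^t),y-e^t\rangle .
\]
Since $x^t-e^t=-\rho_t\nabla h_t(x^t)$, the numerator in \eqref{eq:step} equals
$m_t(x^t)$. Thus
\begin{equation}\label{eq:model}
\gamma_t=\min\left\{\frac{m_t(x^t)}{\|\nabla h_t(e^t)\|^2},\ \gamma_b\right\}.
\end{equation}
The function $h_t$ has two known minorants, $0$ and $m_t$. Hence $h_t$ and
$h_t-m_t$ are both non-negative and $L$-smooth. The proof is built on this
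observation.

\subsection{Descent Property}

\begin{proposition}[Descent property]\label{prop:descent}
Let $0\le\rho_t\le1/L$. For every mini-batch $S_t$, a step of \ref{eq:usam}
with \eqref{eq:step} and $\gamma_b<\infty$ satisfies
\begin{equation}\label{eq:descent}
\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2
-(1-L^2\rho_t^2)\min\{1/L,\gamma_b\}\,h_t(x^t)+2\gamma_b\,h_t(x^*).
\end{equation}
If instead $\gamma_b=\infty$ and $h_t(x^*)=0$, then
\begin{equation}\label{eq:uncapped}
\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\frac{1-L^2\rho_t^2}{L}\,h_t(x^t).
\end{equation}
\end{proposition}

Appendix~\ref{app:descent} contains the proof. To see why no lower bound on
$\gamma_t$ is needed, put $\lambda=\gamma_t/\gamma_b$. Expanding the squared
distance gives the familiar decrease $\lambda\gamma_b\,m_t(x^t)$, which is
small when the step is small. Averaging over the two minorants gives a further
decrease $(1-\lambda)\,m_t(x^t)/L$. The total coefficient is a convex
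combination of $\gamma_b$ and $1/L$, whatever the value of $\lambda$.

\begin{remark}[Equality]
Inequality \eqref{eq:descent} is attained for every $\rho_t=\rho\in[0,1]$ when
$L=\gamma_b=1$. Take $f_1(y)=y^2/2$ and $f_2(y)=(y-1+\rho)^2/2$ with zero lower
bounds, so that $x^*=(1-\rho)/2$. If $x^t=1$ and $S_t=\{1\}$, then
$x^{t+1}=(1+\rho)/2$, and both sides equal $\rho^2$.
\end{remark}

\section{Convergence Analysis}\label{sec:rates}

We now state the consequences of Proposition~\ref{prop:descent}. They are
proved in Appendix~\ref{app:rates}. Throughout, $t\ge0$, $T\ge1$ and
$\overline x^T=\frac1T\sum_{t=0}^{T-1}x^t$.

\subsection{Deterministic}

\begin{theorem}[Deterministic rates]\label{thm:det}
Let $f$ be convex and $L$-smooth, and run \ref{eq:usam} with \eqref{eq:step} in
the deterministic setting.
\begin{enumerate}
\item[(a)] If $\rho_t=\rho\le1/L$ and $f$ is $\mu$-strongly convex, then
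\[
\|x^t-x^*\|^2\le\Bigl(1-\frac{\mu(1-L^2\rho^2)}{2L}\Bigr)^t\|x^0-x^*\|^2 .
\]
\item[(b)] If $\rho_t=\rho<1/L$, then
\[
f(\overline x^T)-f^*\le\frac{L\|x^0-x^*\|^2}{(1-L^2\rho^2)\,T}.
\]
\item[(c)] If $\rho_t\to0$, then $\sum_{t\ge0}(f(x^t)-f^*)<\infty$, and so
$f(x^t)\to f^*$.
\end{enumerate}
\end{theorem}

Since $1-L^2\rho^2\ge(1-L\rho)^2$, the three parts imply Theorems 3.1, 3.2 and
3.4 of \citet{OL}, respectively. At $\rho=1/L$ their convex bound is vacuous.

\subsection{Stochastic}

\paragraph{Variance measure.}
As in \citet{loizou} and \citet{OL}, the neighborhood is measured by
\[
\sigma^2=\E\bigl[f_{S_t}(x^*)-\ell^*_{S_t}\bigr]=\E\,h_t(x^*),
\]
and \emph{interpolation} means $\sigma^2=0$. The following is the main theorem.

\begin{theorem}[Stochastic rates]\label{thm:main}
Run \ref{eq:usam} with \eqref{eq:step} on problem \eqref{eq:problem}, with
$\gamma_b<\infty$ and $\rho_t=\rho\in[0,1/L)$. Let $\alpha$ be any number with
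\[
0<\alpha\le(1-L^2\rho^2)\min\{1/L,\gamma_b\}.
\]
\begin{enumerate}
\item[(a)] \emph{(Strongly convex case.)} If $f$ is $\mu$-strongly convex, then
\[
\E\|x^t-x^*\|^2\le\Bigl(1-\frac{\mu\alpha}2\Bigr)^t\|x^0-x^*\|^2
+\frac{2(2\gamma_b-\alpha)}{\mu\alpha}\,\sigma^2 .
\]
\item[(b)] \emph{(Convex case.)} Without strong convexity,
\[
\E[f(\overline x^T)-f^*]\le\frac{\|x^0-x^*\|^2}{\alpha T}
+\frac{2\gamma_b-\alpha}{\alpha}\,\sigma^2 .
\]
\end{enumerate}
\end{theorem}

The choice $\alpha=(1-L\rho)^2\min\{1/(2L),\gamma_b\}$ is admissible and gives
exactly Theorems 3.5 and 3.8 of \citet{OL}. (Those statements formally allow
$\rho=1/L$, where $\alpha=0$ and the bounds are vacuous.) Both bounds improve
as $\alpha$ grows. The largest admissible $\alpha$ exceeds theirs by a factor
of at least $(1+L\rho)/(1-L\rho)$, and by twice that factor when
$\gamma_b\ge1/L$.

\begin{corollary}[Interpolation]\label{cor:interp}
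If $\sigma^2=0$ and $\gamma_b=\infty$, then parts (a) and (b) of
Theorem~\ref{thm:det} hold in expectation for the stochastic method.
\end{corollary}

This contains Corollary 3.6 of \citet{OL}. The rate in their Corollary 3.7 is
Theorem~\ref{thm:main}(a) with $\alpha=(1-L\rho)^2\gamma_b$. That corollary
also asserts that a small enough cap is always active. This is a lower bound on
the step size itself, which we neither use nor reprove.

\begin{remark}[The original stochastic proof]
Case 1 in Appendix D.2 of \citet{OL} uses
$(1-L\rho)^4/(1+L\rho)^2\ge(1-L\rho)^2$, which fails for $0<L\rho<1$. The slip
is easily repaired by keeping the factor $1-L^2\rho^2$ in their bound on $A_t$.
Our comparisons refer to the repaired argument.
\end{remark}

\subsection{Normalized SAM}

Normalized SAM uses
$e^t=x^t+\rho\nabla f_{S_t}(x^t)/\|\nabla f_{S_t}(x^t)\|$, with $e^t=x^t$ when
the gradient is zero. For this method \citet[Section 4.3]{OL} use
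\eqref{eq:model} with $m_t(x^t)$ replaced by its positive part.

\begin{corollary}[Normalized perturbation]\label{cor:sam}
For every $\rho\ge0$ and $\gamma_b<\infty$, this method satisfies the bounds of
Theorem~\ref{thm:main} with $\alpha=\min\{1/L,\gamma_b\}$, once $L\rho^2/\mu$
is added to the right-hand side of (a) and $L\rho^2/2$ to that of (b).
\end{corollary}

\section{Conclusion}

The rates of the Polyak scheduler follow from the fact that a smooth convex
loss lies above both its lower bound and its tangent plane. Weighting these two
minorants by the ratio of the step to the cap removes the need to control the
perturbed gradient or the Polyak quotient. The argument depends on the tangent
plane being a global minorant, so it leaves the non-convex case open.

\begin{thebibliography}{99}\small

\bibitem[Adly and Le(2026)]{adly}
S.~Adly and B.~K. Le. Stationarity floors and vanishing perturbations in
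sharpness-aware minimization. arXiv:2608.06692, 2026.

\bibitem[Andriushchenko and Flammarion(2022)]{AF}
M.~Andriushchenko and N.~Flammarion. Towards understanding sharpness-aware
minimization. In \emph{ICML}, 2022.

\bibitem[Asi and Duchi(2019)]{asi}
H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods:
Convergence, optimality, and adaptivity. \emph{SIAM J. Optim.},
29(3):2257--2290, 2019.

\bibitem[Barr\'e et~al.(2020)]{barre}
M.~Barr\'e, A.~Taylor, and A.~d'Aspremont. Complexity guarantees for Polyak
steps with momentum. In \emph{COLT}, 2020. arXiv:2002.00915.

\bibitem[Devolder et~al.(2014)]{devolder}
O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex
optimization with inexact oracle. \emph{Math. Program.}, 146:37--75, 2014.

\bibitem[Foret et~al.(2021)]{foret}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization
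for efficiently improving generalization. In \emph{ICLR}, 2021.

\bibitem[Loizou et~al.(2021)]{loizou}
N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien. Stochastic Polyak
step-size for SGD: An adaptive learning rate for fast convergence. In
\emph{AISTATS}, 2021. arXiv:2002.10542.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Oikonomou and Loizou(2026a)]{OL}
D.~Oikonomou and N.~Loizou. Adaptive sharpness-aware minimization with a
Polyak-type step size: A theory-grounded scheduler. In \emph{ICML}, 2026.
arXiv:2606.01827.

\bibitem[Oikonomou and Loizou(2026b)]{OL2}
D.~Oikonomou and N.~Loizou. Curvature-scaled sharpness-aware minimization:
Convergence beyond smoothness. arXiv:2610.29192, 2026.

\bibitem[Orabona and D'Orazio(2025)]{orabona}
F.~Orabona and R.~D'Orazio. New perspectives on the Polyak stepsize: Surrogate
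functions and negative results. arXiv:2505.20219, 2025.

\bibitem[Orvieto et~al.(2022)]{orvieto}
A.~Orvieto, S.~Lacoste-Julien, and N.~Loizou. Dynamics of SGD with stochastic
Polyak stepsizes: Truly adaptive variants and convergence to exact solution. In
\emph{NeurIPS}, 2022. arXiv:2205.04583.

\bibitem[Polyak(1969)]{polyak}
B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math.
Math. Phys.}, 9(3):14--29, 1969.

\bibitem[Schaipp et~al.(2026)]{schaipp}
F.~Schaipp, R.~M. Gower, and A.~Taylor. Step-size stability in stochastic
optimization: A theoretical perspective. In \emph{ICML}, 2026.
arXiv:2602.09842.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

Appendix~\ref{app:related} records where the ingredients come from, and
Appendix~\ref{app:prelim} lists the elementary facts we use.
Appendices~\ref{app:descent} and~\ref{app:rates} give all the proofs.

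\section{Further Related Work}\label{app:related}

\paragraph{On Polyak-type step sizes.}
Viewing a capped Polyak step through two minorants, a tangent plane and a
constant, goes back to the truncated model of \citet{asi}; see also
\citet{schaipp}. \citet[Theorem 3]{orabona} analyze unperturbed capped steps
through a non-negative shifted loss, as we do. They obtain the rate constant
$\min\{1/(2L),\gamma_b\}$ under self-boundedness, which is weaker than
smoothness. The closest precedent for our technique is \citet{barre}, who prove
rates for deterministic, uncapped Polyak variants by weighted sums of
interpolation inequalities.

\paragraph{On the inequalities used.}
Subtracting a tangent plane and then bounding the gradient is the textbook
proof of co-coercivity \citep[Theorem 2.1.5]{nesterov}. The resulting
inequality \eqref{eq:average} is a form of the classical strong convexity of
the conjugate of a smooth convex function. What we add is the weight
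$\lambda=\gamma_t/\gamma_b$, which lets this one inequality handle the cap, the
perturbed gradient and the lack of interpolation together. The numerator bound
\eqref{eq:numerator} is due to \citet{OL} and is reproved below. Its first half
also underlies the treatment of gradients at shifted points by
\citet{devolder}. The passage from a descent inequality to rates in
Appendix~\ref{app:rates} is standard, and is the same as in \citet{OL}.

\paragraph{On SAM with other step sizes.}
The factor $1-L^2\rho^2$ also appears in the gradient-norm bound of
\citet{adly} for deterministic \ref{eq:usam} with a constant step. \citet{OL2}
study curvature-scaled steps under generalized smoothness, by controlling the
distance between the perturbed and unperturbed gradients.

\section{Technical Preliminaries}\label{app:prelim}

A function $\phi:\R^d\to\R$ is $L$-smooth if its gradient is $L$-Lipschitz. It
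then satisfies the descent lemma \citep[Lemma 1.2.3]{nesterov}:
\begin{equation}\label{eq:smooth}
\phi(y)\le\phi(z)+\langle\nabla\phi(z),y-z\rangle+\tfrac L2\|y-z\|^2
\qquad\text{for all }y,z.
\end{equation}
If also $\phi\ge0$, the choice $y=z-\nabla\phi(z)/L$ gives
\begin{equation}\label{eq:self}
\|\nabla\phi(z)\|^2\le2L\,\phi(z)\qquad\text{for all }z.
\end{equation}
A differentiable convex function lies above its tangent planes, and a
$\mu$-strongly convex $f$ satisfies $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$.

\section{Proofs for Section~\ref{sec:scheduler}: Descent Property}
\label{app:descent}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Let $\gamma_b<\infty$. Drop the index $t$, and write $x^+=x^{t+1}$,
$v=\nabla h(e)$ and $p=\nabla h(x^*)$. By \eqref{eq:smooth} with $(y,z)=(x,e)$,
followed by \eqref{eq:self},
\begin{equation}\label{eq:numerator}
m(x)\ \ge\ h(x)-\tfrac{L\rho^2}2\|\nabla h(x)\|^2
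\ \ge\ (1-L^2\rho^2)\,h(x)\ \ge\ 0 .
\end{equation}
So $\lambda=\gamma/\gamma_b$ lies in $[0,1]$. By \eqref{eq:model} we have
$\gamma\|v\|^2\le m(x)$, with equality unless $\lambda=1$.

Apply \eqref{eq:self} at $x^*$ to the non-negative $L$-smooth functions $h-m$
and $h$, and average with weights $\lambda$ and $1-\lambda$:
\begin{equation}\label{eq:average}
2L\bigl(h(x^*)-\lambda m(x^*)\bigr)
\ \ge\ \lambda\|p-v\|^2+(1-\lambda)\|p\|^2
\ \ge\ \lambda(1-\lambda)\|v\|^2
\ =\ \frac{1-\lambda}{\gamma_b}\,m(x).
\end{equation}
The second inequality discards the square $\|p-\lambda v\|^2$. Since
$\langle v,x^*-x\rangle=m(x^*)-m(x)$, we get
\begin{align}
\|x^+-x^*\|^2-\|x-x^*\|^2
&=2\gamma\bigl(m(x^*)-m(x)\bigr)+\gamma^2\|v\|^2\notag\\
&\le2\gamma\,m(x^*)-\gamma\,m(x)\notag\\
&\le2\gamma_b\,h(x^*)-\Bigl(\lambda\gamma_b+\frac{1-\lambda}L\Bigr)m(x),
\label{eq:core}
\end{align}
where the last line uses \eqref{eq:average} multiplied by $\gamma_b/L$. The
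coefficient in parentheses is at least $\min\{1/L,\gamma_b\}$, so
\eqref{eq:numerator} gives \eqref{eq:descent}.

Finally, any one uncapped step is also a capped step for every sufficiently
large $\gamma_b$. When $h(x^*)=0$, taking such a $\gamma_b\ge1/L$ in
\eqref{eq:descent} gives \eqref{eq:uncapped}.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}: Convergence Guarantees}
\label{app:rates}

\subsection{Deterministic}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Here $h_t=f-f^*$, so \eqref{eq:uncapped} applies whenever $\rho_t\le1/L$. For
(a), insert $f(x^t)-f^*\ge\frac\mu2\|x^t-x^*\|^2$ and iterate. For (b), sum
over $t<T$ and apply Jensen's inequality. For (c), choose $t_0$ with
$L^2\rho_t^2\le\frac12$ for all $t\ge t_0$. Summing from $t_0$ gives
$\sum_{t\ge t_0}(f(x^t)-f^*)\le2L\|x^{t_0}-x^*\|^2$.
\end{proof}

\subsection{Stochastic}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
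Since $h_t(x^t)\ge0$, we may replace the rate constant in \eqref{eq:descent} by
$\alpha$. The mini-batch $S_t$ is independent of $x^t$, so
$\E[h_t(x^t)\mid x^t]=f(x^t)-f^*+\sigma^2$. With $D_t=\E\|x^t-x^*\|^2$, taking
expectations gives
\begin{equation}\label{eq:recursion}
D_{t+1}\le D_t-\alpha\,\E[f(x^t)-f^*]+(2\gamma_b-\alpha)\sigma^2 .
\end{equation}
For (a), strong convexity turns this into
$D_{t+1}\le(1-\mu\alpha/2)D_t+(2\gamma_b-\alpha)\sigma^2$. Here
$0<\mu\alpha\le\mu/L\le1$ and $\alpha\le\gamma_b$, so we may iterate and bound
the geometric sum by $2/(\mu\alpha)$. For (b), sum \eqref{eq:recursion} over
$t<T$, divide by $\alpha T$, and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interp}]
The variable $h_t(x^*)$ is non-negative with mean zero, so it vanishes almost
surely. Taking expectations in \eqref{eq:uncapped} gives
$D_{t+1}\le D_t-\frac{1-L^2\rho^2}{L}\E[f(x^t)-f^*]$. Conclude as in the proof
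of Theorem~\ref{thm:det}.
\end{proof}

\subsection{Normalized SAM}

\begin{proof}[Proof of Corollary~\ref{cor:sam}]
In the notation of Appendix~\ref{app:descent}, with
$\alpha=\min\{1/L,\gamma_b\}$, we have
\[
\|x^+-x^*\|^2-\|x-x^*\|^2\le2\gamma_b\,h(x^*)-\alpha\,m(x).
\]
If $m(x)\ge0$, this follows from \eqref{eq:average} and \eqref{eq:core}, which
do not use the form of $e$. If $m(x)<0$, then $x^+=x$ and the right-hand side
is positive. Since $\|e-x\|\le\rho$, inequality \eqref{eq:smooth} gives
$m(x)\ge h(x)-L\rho^2/2$. Hence \eqref{eq:recursion} holds with the extra term
$\alpha L\rho^2/2$. The proof of Theorem~\ref{thm:main} multiplies this term by
$2/(\mu\alpha)$ in (a) and by $1/\alpha$ in (b).
\end{proof}

\end{document}
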